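# How accurately must confounders be measured? Treatment effects under small errors with known low-order moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a measurement error is small, a few of its moments suffice to estimate a density at the error-free rate. We determine what these moments are worth when the contaminated variables are confounders and the target is the average treatment effect. Suppose that the confounders have a density bounded above and below on $[0,1]^d$, that the outcome is bounded and that overlap holds. Let the propensity score and the outcome regressions have Hölder smoothness $\alpha$ and $\beta$, with $\alpha+\beta>d/2$. The confounders are observed with a small independent error $\sigma Z$. The first $m$ moments of $Z$ equal those of a known density, and the next one is only bounded. We prove that, over sufficiently large classes of this kind, the minimax risk is of order $n^{-1/2}+\sigma^\rho$, where

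$$\rho=(m+1)\min\Big\{1,\ \frac{\alpha+\beta}{m+\max(\alpha,\beta,1)}\Big\}.$$

An estimator that is uniformly as efficient as in the error-free problem exists if and only if $n\sigma^{2\rho}\to0$. When $\max(\alpha,\beta)>1$, every additional moment improves the exponent, so no finite number of moments replaces the error distribution. For periodic confounders and integer smoothness, we also find how the exponent improves with the smoothness of their density.

*Key words and phrases:* average treatment effect, double robustness, low-order approximation, measurement errors, minimax rate, residual confounding.

*Running title:* Mismeasured confounders.

## 1 Introduction

In an observational study with mismeasured confounders, the data are independent and identically distributed triples $(W_i,A_i,Y_i)$, $i=1,\dots,n$. Here $A_i\in\{0,1\}$ is a treatment, $Y_i\in[0,1]$ is an outcome, and

$$W_i=X_i+\sigma Z_i,\qquad Z_i\text{ independent of }(X_i,A_i,Y_i). \tag{1.1}$$

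The confounders $X_i\in\mathbb R^d$ are not observed. Write $\pi(x)=P(A=1\mid X=x)$ and $\mu_t(x)=E(Y\mid X=x,A=t)$. The quantity of interest is

$$\theta=E\{\mu_1(X)-\mu_0(X)\},$$

which is the average treatment effect if $X$ contains all the confounders.

The case $\sigma=0$ is well understood. Let $\pi$ have smoothness $\alpha$ and let $\mu_0,\mu_1$ have smoothness $\beta$. The rate $n^{-1/2}$ is unattainable when $\alpha+\beta<d/2$ (Robins et al. (2009)). When $\alpha+\beta>d/2$, there are estimators satisfying

$$\widehat\theta=\frac1n\sum_{i=1}^n\Big[\mu_1(X_i)-\mu_0(X_i)+\frac{A_i\{Y_i-\mu_1(X_i)\}}{\pi(X_i)}-\frac{(1-A_i)\{Y_i-\mu_0(X_i)\}}{1-\pi(X_i)}\Big]+o_P(n^{-1/2}), \tag{1.2}$$

even if the density of $X$ is not smooth (Liu et al. (2017), building on Robins et al. (2008)). Such estimators attain the efficiency bound of Hahn (1998).

When $\sigma>0$, adjusting for $W$ leaves some confounding behind. Battistin and Chesher (2014) calculate its leading term, of order $\sigma^2$, in smooth models. Exact corrections, such as those of McCaffrey, Lockwood and Setodji (2013) and Kuroki and Pearl (2014), need the error distribution or additional proxies. Often only the error variance, and perhaps a few more moments, are available.

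For density estimation, Delaigle (2008) proposed to study this situation by letting $\sigma\to0$ as $n\to\infty$. She showed that the low-order approximation of Carroll and Hall (2004), which uses only $\alpha$ error moments, estimates a density with $\alpha$ derivatives at the error-free rate when $\sigma=O(n^{-1/(2\alpha+1)})$. Related small-error corrections exist for estimating equations that are smooth and known up to a finite-dimensional parameter; see Stefanski (1985) and Evdokimov and Zeleneev (2023). These results do not cover $\theta$, which depends nonlinearly on unknown functions of limited smoothness. To our knowledge, the amount of error that $\theta$ can tolerate has not been determined.

In section 2 we give the minimax rate in $(n,\sigma)$ and the exact condition under which (1.2) remains attainable. Unlike in density estimation, the tolerable error keeps growing with the number of known moments as soon as $\max(\alpha,\beta)>1$. In section 3 we construct an optimal estimator. In section 4 we examine the role of the distribution of the confounders. Section 5 concludes, and the proofs are in the appendix.

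## 2 Minimax rate and efficiency

For $s>0$, let $\mathcal H^s(L)$ be the class of functions on $\mathbb R^d$ whose derivatives of order less than $s$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. We use multi-index notation.

Fix $\alpha,\beta>0$ and an integer $m\ge1$, and put $k=m+1$. The known moments are those of a fixed random vector $Z_0$ with $E|Z_0|^k<\infty$. The scale $\sigma$ and the constants of the model are known.

**Condition A**

(A1) $X$ takes values in $[0,1]^d$ and has a density $f$ with $1/L\le f\le L$ there;

(A2) $\pi\in\mathcal H^\alpha(L)$, $\mu_0,\mu_1\in\mathcal H^\beta(L)$, and $1/L\le\pi\le1-1/L$ on $[0,1]^d$;

(A3) $EZ^j=EZ_0^j$ for $|j|\le m$, and $E|Z|^k\le L$.

For the lower bounds we must exclude degenerate classes, such as those in which the moments determine the error distribution.

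**Condition B.** $Z_0$ has a Lebesgue density, and $L\ge L_0$, where $L_0$ is a constant depending only on $d,m,\alpha,\beta$ and the law of $Z_0$.

Let $\mathcal P_\sigma$ be the class of models (1.1) satisfying Condition A, and let $R(n,\sigma)=\inf_{\widehat\theta}\sup_{\mathcal P_\sigma}E|\widehat\theta-\theta|$. Define

$$\kappa=m+\max(\alpha,\beta,1),\qquad \rho=k\min\{1,(\alpha+\beta)/\kappa\}. \tag{2.1}$$

The symbols $\lesssim$ and $\asymp$ hide constants that depend neither on $n$ and $\sigma$ nor on the member of $\mathcal P_\sigma$. Throughout, $0<\sigma\le\sigma_0$, where $\sigma_0$ is a sufficiently small constant of the same kind.

**Theorem 2.1.** *Under Conditions A and B,*

*(i) if $\alpha+\beta>d/2$, then for all $n\ge1$,*

$$R(n,\sigma)\asymp n^{-1/2}+\sigma^\rho;$$

*(ii) for all $\alpha,\beta>0$, the supremum of $|\theta-\theta'|$, over pairs of models in $\mathcal P_\sigma$ that give the same law to $(W,A,Y)$, is of exact order $\sigma^\rho$.*

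**Theorem 2.2.** *Under Conditions A and B, let $\alpha+\beta>d/2$ and $\sigma=\sigma_n$. There is an estimator, based on the contaminated data, that satisfies (1.2) uniformly over $\mathcal P_\sigma$ if and only if $n\sigma^{2\rho}\to0$.*

For example, take $\alpha=\beta=2$ and $d\le7$. If only the mean of the error is known, full efficiency requires $\sigma=o(n^{-1/4})$. Knowing its covariance relaxes this to $\sigma=o(n^{-1/6})$, and knowing its third moments as well relaxes it to $\sigma=o(n^{-5/32})$. These thresholds do not depend on $d$.

If $\max(\alpha,\beta)>1$, then $\rho$ increases strictly with $m$ and tends to $\alpha+\beta$ without reaching it. A known error distribution with all moments finite therefore allows every exponent below $\alpha+\beta$, whereas a fixed number of moments does not. Heavy tails are not the cause: if $Z_0$ is normal, the errors used in our lower bound are sub-Gaussian.

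Note also that the error-free condition for efficiency involves $\alpha$ and $\beta$ only through their sum. With measurement error, it matters how this sum is divided. For a given sum, the exponent is largest when $\alpha=\beta$.

## 3 Estimation without the error distribution

We describe the estimator of $\psi=E\mu_1(X)$. Replacing $A$ by $1-A$ gives an estimator of $E\mu_0(X)$, and $\widehat\theta$ is the difference of the two. Put

$$p=\pi f,\qquad a=1/\pi,\qquad b=\mu_1,\qquad\text{so that}\qquad\psi=\int abp .$$

### 3.1 Low-order correction

Let $c_j$, $|j|\le m$, be the coefficients of $t^j$ in the formal reciprocal of $\sum_{|j|\le m}t^jEZ_0^j/j!$, and define

$$DF=\sum_{|j|\le m}c_j\sigma^{|j|}\partial^jF .$$

Then $E\,DF(x+\sigma Z)=F(x)$ for every polynomial $F$ of degree at most $m$. For $d=1$, the $c_j$ are the coefficients $S_j$ of Delaigle (2008), and $D$ is the adjoint of the operator that she applies to the density of the observations.

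Since $f$ need not be smooth, we apply the correction to the doubly robust score rather than to a density. For smooth approximations $u$ of $a$ and $v$ of $b$, let

$$g_{u,v}=Dv(W)+AY\,Du(W)-A\,D(uv)(W). \tag{3.1}$$

The three terms have biases involving derivatives of order $k$, which can be large. Their leading parts cancel, leaving products in which both $u$ and $v$ are differentiated (Lemma A.1). This cancellation produces the exponent (2.1).

### 3.2 The estimator

Fix $\eta\in(0,1)$ and a small constant $c_0\in(0,1]$, and define the bandwidth $h$ by

$$1/h=\big\lfloor\min\{c_0\sigma^{-k/\kappa},\,n^{(1-\eta)/d}\}\big\rfloor. \tag{3.2}$$

Take the tensor-product B-splines of a fixed degree $q>k+\alpha+\beta$, with knots on $h\mathbb Z^d$, that do not vanish identically on the cube. Restrict them to the cube.

Because $W$ can fall outside the cube, we extend these functions to $\mathbb R^d$ by the reflection of Hestenes (1941), one coordinate at a time. For $-1<x<0$, this sets

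$$F(x)=\chi_0(x)\sum_{l=1}^{k+1}w_lF(-x/l),\qquad\text{where }\sum_lw_l(-1/l)^r=1\text{ for }0\le r\le k .$$

The same is done at the other endpoint. Here $\chi_0$ is smooth, equals one near $[0,1]$ and is supported in $(-1,2)$. Call the resulting functions $\varphi_\nu$.

To each observation attach the array $S=(U,V,G)$, where

$$U_\nu=h^{-d}D\varphi_\nu(W),\qquad V_\nu=h^{-d}AY\,D\varphi_\nu(W),\qquad G_{\nu\nu'}=h^{-d}A\,D(\varphi_\nu\varphi_{\nu'})(W).$$

For an array with $G$ invertible, put $T(U,V,G)=h^dU^\top G^{-1}V$. We shall see that $T(ES)$ is close to $\psi$.

Substituting a sample mean for $ES$ would create a bias that is too large when $\alpha+\beta$ is near $d/2$. We remove it by a Taylor expansion evaluated on independent blocks. This device comes from the theory of higher-order influence functions (Robins et al. (2008), Liu et al. (2017)); see also Koltchinskii and Li (2023).

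Fix an integer $J\ge3/\eta$. Let $S_0,\dots,S_J$ be the means of $S$ over disjoint blocks of $\lfloor n/\log n\rfloor$ observations, and let $S_*$ be its mean over the remaining observations. Define

$$\widehat\psi=T(S_0)+T'(S_0)[S_*-S_0]+\sum_{j=2}^J\frac1{j!}T^{(j)}(S_0)[S_1-S_0,\dots,S_j-S_0], \tag{3.3}$$

truncated to $[-1,2]$. Set $\widehat\psi=0$ if the matrix in $S_0$ is singular, or if $n$ is too small to leave half of the sample for $S_*$.

**Theorem 3.1.** *Under Condition A,*

*(i) for all $\alpha,\beta>0$,*

$$\sup_{\mathcal P_\sigma}E|\widehat\theta-\theta|\lesssim n^{-1/2}+\sigma^\rho+n^{-(1-\eta)(\alpha+\beta)/d};$$

*(ii) if $(1-\eta)(\alpha+\beta)>d/2$ and $n\sigma^{2\rho}\to0$, then (1.2) holds uniformly over $\mathcal P_\sigma$.*

**Inexact moments.** In practice the moments come from a separate study. They do not need to be very precise.

**Proposition 3.2.** *Let $\alpha,\beta\ge1$. In (A3), replace the equalities by $EZ=EZ_0$ and $|EZ^j-EZ_0^j|\le\delta\le1$ for $2\le|j|\le m$. Then Theorem 3.1(i) holds with the additional term $\delta\sigma^2$, and Theorem 3.1(ii) holds if also $n\delta^2\sigma^4\to0$.*

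## 4 The distribution of the confounders

### 4.1 Smooth densities

The following informal argument explains why the number of useful moments is unlimited. Suppose that $\alpha\ge\beta$ and $\alpha>1$, that $\pi$ has a nonzero slope, and that $f$ oscillates at scale $h$. Changing the $k$th error moment, while keeping the law of the data fixed, adds to $\pi$ an oscillation of size $\sigma^kh^{-m}$. Smoothness of $\pi$ permits this when $\sigma^kh^{-m}\lesssim h^\alpha$. If $\mu_1$ has a matching oscillation of size $h^\beta$, then $\theta$ moves by as much as $h^{\alpha+\beta}$.

A smoother $f$ weakens this mechanism. To separate this from boundary effects, consider the *periodic model*, in which $X$ and $W$ take values in $\mathbb R^d/\mathbb Z^d$ and the functions $f,\pi,\mu_0,\mu_1$ are periodic.

**Theorem 4.1.** *In the periodic model, let $\alpha,\beta\ge1$ and $0\le\gamma\le\alpha$ be integers. If $\gamma\ge1$, add $f\in\mathcal H^\gamma(L)$ to Condition A. Then Theorems 2.1 and 2.2 hold with $\kappa$ in (2.1) replaced by*

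$$\kappa=m+\max(\alpha-\gamma,\beta-\gamma,1). \tag{4.1}$$

In this setting, the limiting exponent $\alpha+\beta$ is reached with $m$ moments exactly when $m\ge\alpha+\beta-1$ and $\gamma\ge\max(\alpha,\beta)-1$. Table 1 compares three models with $\alpha+\beta=4$.

| $(\alpha,\beta)$ | density of $X$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m\to\infty$ |
|---|---|---|---|---|---|---|
| $(2,2)$ | Lipschitz, periodic | 2 | 3 | 4 | 4 | 4 |
| $(2,2)$ | (A1) only | 2 | 3 | 16/5 | 10/3 | 4 |
| $(3,1)$ | (A1) only | 2 | 12/5 | 8/3 | 20/7 | 4 |

Table 1: The exponent $\rho$. Full efficiency is possible exactly when $\sigma=o(n^{-1/(2\rho)})$.

### 4.2 Arbitrary distributions and dependent errors

When $\alpha=\beta>d/2$, the rate survives with no density assumption, and the error distribution may vary with $X$.

**Theorem 4.2.** *Let $\alpha=\beta>d/2$ and assume Condition B. Enlarge $\mathcal P_\sigma$ by letting $X$ have any distribution on $[0,1]^d$, and by requiring only that, conditionally on $X$, the error $Z$ be independent of $(A,Y)$ and satisfy (A3). The minimax risk is still of order $n^{-1/2}+\sigma^\rho$.*

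The estimator here is simpler. It fits $a$ and $b$ by corrected least squares and averages the score (3.1).

## 5 Conclusion

Under Conditions A and B, the confounding that cannot be removed with $m$ error moments is of exact order $\sigma^\rho$. When $\alpha+\beta>d/2$, this is the only cost of the measurement error in the minimax rate, and the error is asymptotically free exactly when $\sigma^\rho=o(n^{-1/2})$. The low-order correction, applied to the doubly robust score, makes optimal use of the moments.

We have not determined the finite-sample minimax rate when $\alpha+\beta\le d/2$, although Theorems 2.1(ii) and 3.1(i) apply there. Our estimators use the smoothness indices, and we have not studied adaptation or numerical performance.

## A Proofs of the main results

Write $|F|_r=\max_{|j|=r}\|\partial^jF\|_\infty$, and define

$$\mathcal EF(x)=E\,DF(x+\sigma Z)-F(x),\qquad\Gamma(u,v)=\mathcal E(uv)-u\,\mathcal Ev-v\,\mathcal Eu .$$

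Composing $\pi$ with a smooth function equal to $1/x$ on $[1/L,1]$, we may regard $a$ as a member of $\mathcal H^\alpha(C)$. By (3.2),

$$\sigma\le c_0h,\qquad\sigma^k\le h^\kappa,\qquad h^{-d}\le n^{1-\eta}. \tag{A.1}$$

### Upper bounds

**Lemma A.1.** *Under (A3), there are signed measures $\Lambda_j$ and $\Lambda_{ij}$, of total variation $O(\sigma^k)$, such that, for all $F,u,v$ with $k$ bounded continuous derivatives,*

$$\mathcal EF(x)=\sum_{|j|=k}\int\partial^jF(x+z)\,\Lambda_j(dz), \tag{A.2}$$

$$\Gamma(u,v)(x)=\sum_{\substack{|i|+|j|=k\\ |i|,|j|\ge1}}\int\partial^iu(x+z)\,\partial^jv(x+z')\,\Lambda_{ij}(dz,dz'). \tag{A.3}$$

**Proof.** Let $P$ be the Taylor polynomial of degree $m$ of $F$ at $x$. Then $\mathcal EF(x)=E\,D(F-P)(x+\sigma Z)$. The integral form of the remainder expresses $\partial^l(F-P)(x+z)$ through derivatives of $F$ of order $k$, multiplied by monomials in $z$ of degree $k-|l|$. Since $\sigma^{|l|}E|\sigma Z|^{k-|l|}\lesssim\sigma^k$, this gives (A.2).

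For (A.3), put $\tilde u(z)=u(x+z)-u(x)$ and $\tilde v(z)=v(x+z)-v(x)$. As $\mathcal E$ annihilates constants, $\Gamma(u,v)(x)=E\,D(\tilde u\tilde v)(\sigma Z)$. By Leibniz's rule, $\partial^l(\tilde u\tilde v)$ is a combination of products $\partial^{l'}\tilde u\,\partial^{l''}\tilde v$ with $l'+l''=l$. Fix one of them and set $r_0=\max(|l'|,1)$ and $s_0=\max(|l''|,1)$. Since $|l|\le m$ and $m\ge1$, we have $r_0+s_0\le k$.

For $r\ge r_0$, let $u_r(z)$ be the Taylor term of $\partial^{l'}\tilde u$ at zero that involves derivatives of $u$ of order $r$. Let $u^{[r]}(z)$ be the integral remainder that involves derivatives of that order. Both carry monomials of degree $r-|l'|$, and $u^{[r_0]}=\partial^{l'}\tilde u$. Define $v_s$ and $v^{[s]}$ likewise. Then

$$\partial^{l'}\tilde u\,\partial^{l''}\tilde v=\sum_{\substack{r\ge r_0,\ s\ge s_0\\ r+s\le m}}u_rv_s+\sum_{r=r_0}^{k-s_0-1}u_rv^{[k-r]}+u^{[k-s_0]}v^{[s_0]}.$$

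Recombined by Leibniz's rule, the first sums give $\partial^lP$, where $P$ is now the Taylor polynomial of degree $m$ of $\tilde u\tilde v$ at zero. Their total contribution is $E\,DP(\sigma Z)=P(0)=0$. Every other term contains derivatives of $u$ and $v$ of positive orders adding up to $k$, and a monomial of degree $k-|l|$. Taking expectations as before gives (A.3). □

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

**Lemma A.2.** *There are $O(h^{-d})$ functions $\varphi_\nu$, and they have the following properties.*

*(a) $|\varphi_\nu|_r\lesssim h^{-r}$ for $r\le k$. The support of $\varphi_\nu$ has volume $O(h^d)$ and meets a bounded number of the other supports.*

*(b) The matrix $G^0=(h^{-d}\int\varphi_\nu\varphi_{\nu'}p)$ satisfies $\|(G^0)^{-1}\|_\infty\lesssim1$.*

*(c) There are linear combinations $u,v$ of the $\varphi_\nu$, with bounded coefficients, such that $|a-u|\lesssim h^\alpha$ and $|b-v|\lesssim h^\beta$ on the cube, and*

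$$|u|_r\lesssim1+h^{\alpha-r},\qquad|v|_r\lesssim1+h^{\beta-r},\qquad r\le k. \tag{A.4}$$

**Proof.** We use two standard facts (Schumaker (2007)). First, the B-splines that do not vanish on a grid cell are linearly independent there. Second, there is a linear quasi-interpolant that reproduces polynomials of degree at most $q$, and whose $\nu$th coefficient is bounded by a constant times the supremum of the function over the support of the $\nu$th B-spline.

Property (a) holds for the B-splines. The extension uses finitely many fixed affine maps, so it preserves (a).

By the first fact and scaling, the eigenvalues of $G^0$ lie in a fixed interval $[c,C]$ with $c>0$. Hence $(G^0)^{-1}=C^{-1}\sum_{r\ge0}(I-G^0/C)^r$. The $r$th term has entries bounded by $(1-c/C)^r$. It has $O\{(r+1)^d\}$ nonzero entries in each row, because $G^0$ only links neighbouring B-splines. Summing gives (b).

Let $u$ be the extended quasi-interpolant of $a$. Near each cell, $a$ is within $O(h^\alpha)$ of a Taylor polynomial with bounded derivatives. On that cell, $u$ therefore differs from this polynomial by a spline with coefficients $O(h^\alpha)$. This proves (c) on the cube, and the extension preserves (A.4). The same argument applies to $v$. □

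Write $\bar S=ES=(\bar U,\bar V,\bar G)$, and let $\mathbf u,\mathbf v$ be the coefficient vectors of $u,v$.

**Lemma A.3.** *Under Condition A, if $c_0$ is small enough, then $\|\bar G^{-1}\|_\infty\lesssim1$ and*

$$|T(\bar S)-\psi|\lesssim h^{\alpha+\beta}+\sigma^k.$$

*The entries of $\bar U-\bar G\mathbf u$ are $O(h^\alpha+\sigma^k)$, and those of $\bar V-\bar G\mathbf v$ are $O(h^\beta+\sigma^k)$.*

**Proof.** By (A.2) and Lemma A.2(a),

$$|\bar G_{\nu\nu'}-G^0_{\nu\nu'}|=h^{-d}\Big|\int p\,\mathcal E(\varphi_\nu\varphi_{\nu'})\Big|\lesssim(\sigma/h)^k.$$

Each row has a bounded number of nonzero entries, so the first claim follows from Lemma A.2(b).

Conditioning on $X$ gives $Eg_{u,v}=\int p\{a(v+\mathcal Ev)+b(u+\mathcal Eu)-uv-\mathcal E(uv)\}$. Rearranging this, and treating $\bar U-\bar G\mathbf u$ in the same way, we get

$$Eg_{u,v}-\psi=\int p\,\{-(a-u)(b-v)+(a-u)\mathcal Ev+(b-v)\mathcal Eu-\Gamma(u,v)\}, \tag{A.5}$$

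$$h^d(\bar U-\bar G\mathbf u)_\nu=\int p\,\{(a-u)(\varphi_\nu+\mathcal E\varphi_\nu)-\varphi_\nu\mathcal Eu-\Gamma(u,\varphi_\nu)\}. \tag{A.6}$$

By (A.2), (A.4) and $\sigma\le h$,

$$|\mathcal Eu|\lesssim\sigma^k+h^\alpha,\qquad|\mathcal Ev|\lesssim\sigma^k+h^\beta,\qquad\int|\mathcal E\varphi_\nu|\lesssim h^d. \tag{A.7}$$

Let $r+s=k$ with $1\le r,s\le m$. By the definition of $\kappa$, each of $\alpha-r$, $\beta-s$ and $\alpha+\beta-k$ is at least $\alpha+\beta-\kappa$. Similarly, $-s$ and $\alpha-k$ are at least $\alpha-\kappa$. Thus (A.3), (A.4) and (A.1) give

$$|\Gamma(u,v)|\lesssim\sigma^k(1+h^{\alpha+\beta-\kappa})\lesssim\sigma^k+h^{\alpha+\beta},\qquad\int|\Gamma(u,\varphi_\nu)|\lesssim\sigma^kh^{d+\alpha-\kappa}\le h^{d+\alpha}. \tag{A.8}$$

Substitution in (A.6) bounds $\bar U-\bar G\mathbf u$, and the bound for $\bar V-\bar G\mathbf v$ is symmetric. Substitution in (A.5) gives $|Eg_{u,v}-\psi|\lesssim h^{\alpha+\beta}+\sigma^k$. Finally, $\bar G$ is symmetric, so

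$$T(\bar S)=Eg_{u,v}+h^d(\bar U-\bar G\mathbf u)^\top\bar G^{-1}(\bar V-\bar G\mathbf v).$$

The last term is $O\{(h^\alpha+\sigma^k)(h^\beta+\sigma^k)\}$. □

**Proof of Theorem 3.1.** We may assume that $n$ is large. Consider arrays whose matrix entries vanish unless the two supports meet. Let $\|\cdot\|$ be the largest absolute entry of an array, and $\|\cdot\|_1$ the sum of its absolute entries.

A single array $S$ has a bounded number of nonzero entries, each $O(h^{-d})$, so $h^d\|S\|_1\lesssim1$. As $W$ has a density bounded by $L$, each entry has mean $O(1)$ and variance $O(h^{-d})$. Bernstein's inequality, a union bound and (A.1) give, for each fixed $r\ge1$,

$$E\|S_l-\bar S\|^r\lesssim n^{-r\eta/3},\qquad0\le l\le J. \tag{A.9}$$

By Lemma A.3, there is a constant $r_1>0$ such that $G^{-1}$ has bounded absolute row and column sums for all complex arrays within distance $2r_1$ of $\bar S$. On this ball $T$ is holomorphic, and each of its first partial derivatives is $O(h^d)$. Cauchy's estimates, applied to these partial derivatives, show that

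$$|T^{(j)}(S')[H_1,\dots,H_j]|\lesssim h^d\|H_1\|_1\prod_{l=2}^j\|H_l\|\lesssim\prod_{l=1}^j\|H_l\| \tag{A.10}$$

whenever $\|S'-\bar S\|\le r_1$ and $1\le j\le J+1$.

The event $\Omega=\{\|S_0-\bar S\|\le r_1\}$ has probability $1-o(n^{-1})$. On $\Omega$, the conditional mean of (3.3) given $S_0$, before truncation, is the Taylor polynomial of $T$ at $S_0$ evaluated at $\bar S$. It differs from $T(\bar S)$ by $O(\|S_0-\bar S\|^{J+1})$, which is $O(n^{-1})$ in root mean square.

Consider a term of order $j\ge2$ in (3.3). Given all the blocks except block $l$, where $1\le l\le j$, it is a constant plus an average of $\lfloor n/\log n\rfloor$ independent variables. By (A.10), these are bounded by $C\prod_{l'\ne l}\|S_{l'}-S_0\|$, the product being over $1\le l'\le j$. The Efron–Stein inequality and (A.9) show that the conditional variance of the term given $S_0$ has expectation $O(n^{-1-2\eta/3}\log n)$ on $\Omega$. Hence, on $\Omega$ and before truncation,

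$$\widehat\psi-T(\bar S)=T'(S_0)[S_*-\bar S]+R_n,\qquad E(R_n^21_\Omega)=o(n^{-1}). \tag{A.11}$$

The linear term is conditionally centred, with variance $O(n^{-1})$ by (A.10). Truncation does not increase the error. Part (i) now follows from Lemma A.3 and (3.2).

Under the conditions of (ii), $h\to0$ and $T(\bar S)-\psi=o(n^{-1/2})$. Write $S_0=(U_0,V_0,G_0)$. Differentiating $T$ gives $T'(S_0)[S]=g_{\hat u,\hat v}$, where $\hat u$ and $\hat v$ have coefficients $G_0^{-1}U_0$ and $G_0^{-1}V_0$. By (A.9) and Lemma A.3, these coefficients are uniformly within $o_P(1)$ of $\mathbf u$ and $\mathbf v$. Lemma A.2(a) and $\sigma\le h$ then give $\sup|g_{\hat u,\hat v}-g_{u,v}|=o_P(1)$.

Let $s=\min(\alpha,\beta,1)$. Each $F\in\{u,v,uv\}$ satisfies $|F|_r\lesssim h^{s-r}$ for $1\le r\le k$, so $|DF(W)-F(X)|\lesssim h^s(1+|Z|)$. It follows that

$$g_{u,v}-\big[b(X)+Aa(X)\{Y-b(X)\}\big]\to0\quad\text{in mean square.}$$

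The bracket has mean $\psi$. By Chebyshev's inequality given $S_0$, the linear term in (A.11) equals the centred average of the bracket over the main block, up to $o_P(n^{-1/2})$. This block contains $n\{1-o(1)\}$ observations, so it can be replaced by the whole sample. The truncation is inactive with probability tending to one. All these bounds are uniform, and subtracting the two arms gives (1.2). □

**Proof of Proposition 3.2.** The Taylor polynomials in the proof of Lemma A.1 no longer cancel exactly. They add to (A.2) the term

$$\mathcal E_1F=\sum_{2\le|j|\le m}e_j\sigma^{|j|}\partial^jF,\qquad|e_j|\lesssim\delta,$$

and to (A.3) the term $\Gamma_1(u,v)=\mathcal E_1(uv)-u\mathcal E_1v-v\mathcal E_1u$. Since $|u|_r,|v|_r\lesssim h^{1-r}$ for $r\ge1$, Leibniz's rule gives

$$|\mathcal E_1u|+|\mathcal E_1v|\lesssim\delta\sigma^2/h,\qquad|\Gamma_1(u,v)|\lesssim\delta\sigma^2,\qquad\int|\Gamma_1(u,\varphi_\nu)|\lesssim h^d\delta\sigma^2/h.$$

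The last bound also holds for $v$, and $\int|\mathcal E_1\varphi_\nu|\lesssim h^d$.

The entries of $\bar G$ change by $O(\sigma^2/h^2)$, so its inverse stays bounded. The two residual bounds in Lemma A.3 gain the term $\delta\sigma^2/h$, which is at most $\sigma$. As $\alpha,\beta\ge1$, the bound on $T(\bar S)-\psi$ gains $O(\delta\sigma^2)$. The rest of the proof of Theorem 3.1 is unchanged. □

### Lower bounds

The next lemma exchanges a convolution factor between the confounder and the error, an idea that goes back at least to Reiersøl (1950). The difficulty is to do so while keeping both propensity scores and both regressions smooth.

**Lemma A.4.** *Under Condition B, there are two models in $\mathcal P_\sigma$ that give the same law to $(W,A,Y)$ and satisfy $|\theta_1-\theta_0|\gtrsim\sigma^\rho$. In both, $Y$ is binary and $\pi,\mu_0,\mu_1\in[1/4,3/4]$. The same holds in the setting of Theorem 4.1.*

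**Proof.** We use (4.1), with $\gamma=0$ on the cube. The last $d-1$ coordinates of $X$ are uniform and independent of everything else. We describe the first coordinate.

*Step 1: the errors.* Let $\ell\in\{k,2k\}$ and $\tau=c_1\sigma$, with $c_1$ a small constant. Let $\lambda_0$ be uniform on $\{0,\tau,\dots,\ell\tau\}$ and, with $\delta_x$ the point mass at $x$, put

$$\lambda_1=\lambda_0+\epsilon(\delta_\tau-\delta_0)^{*\ell},\qquad\epsilon=2^{-\ell-1}/(\ell+1).$$

Both are probability measures that give mass at least $1/(2\ell+2)$ to each of these points. Their moments agree up to order $\ell-1\ge m$. Let $\xi_j\sim\lambda_j$, regarded as a displacement along the first axis.

We need an independent vector $\zeta$ such that $\zeta+\xi_j/\sigma$ has the moments prescribed in (A3). The required moments of $\zeta$ solve a triangular system. They depend neither on $j$ nor on $\sigma$, and they tend to those of $Z_0$ as $c_1\to0$.

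Let $f_0$ be the density of $Z_0$, and let $B$ be a ball of positive probability. The matrix $(\int_Bz^{i+i'}f_0)_{|i|,|i'|\le m}$ is positive definite. So there is a polynomial $P$ of degree at most $m$ for which $f_0(1+P1_B)$ has mass one and the required moments, and $P\to0$ as $c_1\to0$. Fix $c_1$ so that $|P|\le1$ on $B$, and give $\zeta$ this density. Then (A3) holds for large $L_0$.

*Step 2: the two models.* Let $p,a,b$ be smooth functions equal to $1/2$, $2$, $1/2$ outside $[1/8,7/8]$ and within $O(c)$ of these values everywhere, where $c$ is a small constant. They are chosen in Steps 3 and 4. Define

$$f_{11}=bp,\qquad f_{10}=(1-b)p,\qquad f_{01}=f_{00}=(a-1)p/2,$$

$$Q=\sum_{r=0}^\ell(\delta_0-\lambda_0)^{*r},\qquad K_j=\lambda_j*Q-\delta_0 .$$

The signed measure $Q$ has mass one and bounded total variation. Moreover,

$$K_0=-(\delta_0-\lambda_0)^{*(\ell+1)},\qquad K:=K_1-K_0=\epsilon(\delta_\tau-\delta_0)^{*\ell}*Q.$$

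Thus $K_0$ and $K_1$ have bounded total variation, are supported in $[0,C\sigma]$ and annihilate polynomials of degree less than $\ell$, while $\int z^\ell K(dz)=\epsilon\,\ell!\,\tau^\ell$.

For small $c$, the functions $Q*f_{ty}=1/4+O(c)$ are positive. Let $(X^*,A,Y)$ have joint density

$$N^{-1}(Q*f_{ty})(x)\,1_{[0,1-\ell\tau]}(x)\qquad\text{at }(x,t,y),$$

where $N\asymp1$ normalizes. Take it independent of $\xi_0,\xi_1,\zeta$, which are mutually independent. In model $j$, let

$$X=X^*+\xi_j,\qquad\sigma Z=\sigma\zeta+\xi_{1-j}.$$

Both models satisfy (1.1), and $(W,A,Y)$ is the same in both.

Within distance $\ell\tau$ of the endpoints of $[0,1]$, the four joint densities of $(X,A,Y)$ are equal and bounded below. There $\pi=\mu_0=\mu_1=1/2$. Elsewhere, the densities are $N^{-1}(f_{ty}+K_j*f_{ty})$. In the periodic model we omit the indicator, and this last formula holds everywhere.

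In both settings, therefore, $\mu_0=1/2$, $\pi=1/a_j$ and $\mu_1=b_j$, where

$$p_j=p+K_j*p,\qquad a_j=a+[a]_j/p_j,\qquad b_j=b+[b]_j/p_j,$$

$$[F]_j(x)=\{K_j*(Fp)-F\,K_j*p\}(x)=\int\{F(x-z)-F(x)\}\,p(x-z)\,K_j(dz).$$

The function $b_j-1/2$ vanishes near the endpoints, so $N\theta_j=\int a_j(b_j-1/2)p_j$. Expand this product, transfer the convolutions to the other factor and use $\int K_j(dz)=0$. This gives

$$N(\theta_1-\theta_0)=-I+O\Big(\max_j\|[a]_j\|_\infty\|[b]_j\|_\infty\Big), \tag{A.12}$$

$$I=\iint p(x)\{a(x+z)-a(x)\}\{b(x+z)-b(x)\}\,K(dz)\,dx .$$

Let $\chi\not\equiv0$ be smooth and supported in $[3/8,5/8]$. For $0<h\le1$, put $\omega(x)=\chi(x)\cos(x/h)$. For each fixed $r$, we have $|\omega|_r\lesssim h^{-r}$ and $\int(\omega^{(r)})^2\asymp h^{-2r}$. We shall also use the fact that $F\in\mathcal H^s(C)$ whenever $|F|_r\lesssim h^{s-r}$ for $0\le r\le\lceil s\rceil$.

*Step 3: the case where $\rho=k$ or $\kappa>k$.* Take $\ell=k$. Suppose that $\alpha\ge\beta$; otherwise, interchange the roles of $(a,\alpha)$ and $(b,\beta)$ in the perturbations below, as (A.12) is symmetric. Let $\chi_1$ be smooth, supported in $[1/8,7/8]$ and equal to $x$ on $[1/4,3/4]$. Set

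$$a=2+c\chi_1,\qquad b=\tfrac12+ch^\beta\omega,\qquad p=\tfrac12+ch^{\gamma+m}\omega^{(m)}.$$

If $\rho=k$, take $h=1$. Otherwise take $h=\sigma^{k/\kappa}$; then $\kappa=m+\alpha-\gamma$, and $\rho<k$ implies $\beta+\gamma<m$. In both cases $\sigma/h\to0$ as $\sigma\to0$, and

$$\sigma^kh^{\gamma-m}\le h^\alpha,\qquad\sigma^kh^{\beta+\gamma-m}=\sigma^\rho. \tag{A.13}$$

Expand the integrand of $[a]_j$ in $z$. Its Taylor polynomial of degree $m$ is annihilated by $K_j$. For $|z|\le C\sigma$, its $k$th derivative in $z$ is $O(\sigma h^{\gamma-k}+h^{\gamma-m})=O(h^{\gamma-m})$, because $a(x-z)-a(x)=O(\sigma)$. Each derivative in $x$ costs at most a factor $h^{-1}$. The same expansion applies to $[b]_j$, using $|b-1/2|_r\lesssim h^{\beta-r}$. We obtain

$$|[a]_j|_r\lesssim\sigma^kh^{\gamma-m-r}\le h^{\alpha-r},\qquad|[b]_j|_r\lesssim(\sigma/h)^kh^{\beta-r}. \tag{A.14}$$

Also $p_j$ is bounded below and $|p_j-1/2|_r\lesssim h^{\gamma-r}$. Hence $a_j\in\mathcal H^\alpha(C)$ and $b_j\in\mathcal H^\beta(C)$. If $1\le\gamma\le\alpha$, the density $a_jp_j/N$ belongs to $\mathcal H^\gamma(C)$. So both models are in the class when $L_0$ is large.

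Wherever $b(x+z)\ne b(x)$, we have $a(x+z)-a(x)=cz$. The constant part of $p$ contributes nothing to $I$, since $\int\{\omega(x+z)-\omega(x)\}\,dx=0$. In the Taylor expansion of $z\{\omega(x+z)-\omega(x)\}$, the first term not annihilated by $K$ is $z^k\omega^{(m)}(x)/m!$. Therefore

$$I=c^3h^{\beta+\gamma+m}\Big\{\epsilon k\tau^k\int(\omega^{(m)})^2+O(\sigma^{k+1}h^{-2m-1})\Big\}\asymp\sigma^kh^{\beta+\gamma-m}.$$

By (A.14), the remainder in (A.12) is smaller by a factor $O\{(\sigma/h)^k\}$. The claim follows from (A.13).

*Step 4: the case where $\kappa=k$ and $\rho=\alpha+\beta<k$.* Take $\ell=2k$ and $h=M\sigma$, with $M$ a large constant. Set

$$p=\tfrac12,\qquad a=2+ch^\alpha\omega,\qquad b=\tfrac12+ch^\beta\omega .$$

Then $|[a]_j|_r\lesssim M^{-\ell}h^{\alpha-r}$ and $|[b]_j|_r\lesssim M^{-\ell}h^{\beta-r}$, so both models are in the class.

Let $\Psi(z)=\int\{\omega(x+z)-\omega(x)\}^2dx$. We have $|\Psi^{(\ell)}(0)|=2\int(\omega^{(k)})^2\asymp h^{-\ell}$ and $|\Psi|_{\ell+1}\lesssim h^{-\ell-1}$. Consequently,

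$$|I|=\tfrac12c^2h^{\alpha+\beta}\Big|\int\Psi\,dK\Big|\gtrsim h^{\alpha+\beta}M^{-\ell}\{1-O(M^{-1})\}.$$

The remainder in (A.12) is $O(h^{\alpha+\beta}M^{-2\ell})$. Fixing $M$ large gives $|\theta_1-\theta_0|\gtrsim\sigma^{\alpha+\beta}$. □

### Proofs of the theorems of sections 2 and 4

**Proof of Theorem 2.1.** For the upper bound in (i), use Theorem 3.1(i) with $(1-\eta)(\alpha+\beta)>d/2$. Two models with the same observed law satisfy

$$|\theta-\theta'|\le E|\widehat\theta-\theta|+E|\widehat\theta-\theta'|$$

for every estimator. With Lemma A.4, this gives $R(n,\sigma)\gtrsim\sigma^\rho$. With Theorem 3.1(i) and $n\to\infty$, it gives the upper bound in (ii). The lower bound in (ii) is Lemma A.4.

Finally, take $X$ uniform, $Z=Z_0$, $Y$ binary and $\pi=\mu_0=1/2$. Compare $\mu_1=1/2$ with $\mu_1=1/2+cn^{-1/2}$. The Kullback–Leibler divergence between the two samples is $O(c^2)$, so Le Cam's two-point bound gives $R(n,\sigma)\gtrsim n^{-1/2}$. □

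**Proof of Theorem 2.2.** Sufficiency is Theorem 3.1(ii). For necessity, suppose that $n\sigma^{2\rho}$ is bounded below along a subsequence. The models of Lemma A.4 then satisfy $\sqrt n|\theta_1-\theta_0|\ge c>0$.

In both models, the summands in (1.2) are bounded and have variance bounded below. If (1.2) held uniformly, then along a further subsequence $\sqrt n(\widehat\theta-\theta_j)$ would have a centred, nondegenerate normal limit for $j=0,1$. But $\widehat\theta$ has the same law in the two models. The limit for $j=1$ gives $P(\widehat\theta\le\theta_1)\to1/2$, while the limit for $j=0$ keeps this probability away from $1/2$. This is a contradiction. □

**Proof of Theorem 4.1.** Lemma A.4 supplies the lower bounds. For the upper bounds, use periodic B-splines with no extension, and use (4.1) in (3.2). Only the use of (A.8) needs to change. Since $\gamma\le\alpha$, the function $p=\pi f$ has bounded weak derivatives up to order $\gamma$. By (A.3), we must bound

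$$\int p(x)\,\partial^iu(x+z)\,\partial^jv(x+z')\,dx,\qquad|i|=r,\quad|j|=s,\quad r+s=k,\quad1\le r,s\le m .$$

The integral is $O(1)$ if $r\le\alpha$ and $s\le\beta$. It is $O(h^{\alpha+\beta-k})$ if $r\ge\alpha$ and $s\ge\beta$.

If $r<\alpha$ and $s>\beta$, integrate by parts $t=\min(\gamma,\alpha-r,s-\beta)$ times, moving derivatives off $v$. The other factor stays bounded, so the integral is $O(h^{\beta-s+t})$. The exponent is $\beta-s+\gamma$, $\alpha+\beta-k$ or zero, and the first two are at least $\alpha+\beta-\kappa$. The remaining case is symmetric. Hence

$$\Big|\int p\,\Gamma(u,v)\Big|\lesssim\sigma^k(1+h^{\alpha+\beta-\kappa})\lesssim\sigma^k+h^{\alpha+\beta}.$$

Now put $\varphi_\nu$ in place of $v$. If $r\ge\alpha$, the integral is $O(h^{d+\alpha-k})$. Otherwise, integrate by parts $t=\min(\gamma,\alpha-r,s)$ times to get $O(h^{d+t-s})$. Since $\gamma-s\ge\alpha-\kappa$, both bounds are $O\{h^d(1+h^{\alpha-\kappa})\}$. Thus

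$$\Big|\int p\,\Gamma(u,\varphi_\nu)\Big|\lesssim h^d(\sigma^k+h^\alpha),$$

and likewise for $v$ with $\beta$ in place of $\alpha$. These bounds suffice in (A.5) and (A.6). The remaining arguments are unchanged. □

**Proof of Theorem 4.2.** The lower bound follows from Theorem 2.1, because the class has been enlarged.

For the upper bound, take $h=\sigma^{k/\kappa}\ge\sigma$. Let $\mathcal F$ consist of the functions in $\mathcal H^\alpha(C)$ that vanish outside $[-1,2]^d$. For large $C$, it contains functions that agree with $a$ and $b$ on the cube. Convolve its members with a smooth, compactly supported kernel of bandwidth $h$, whose moments of orders $1,\dots,\lceil\alpha\rceil$ vanish. Call the resulting class $\mathcal U$. Its members satisfy (A.4), and they approximate $a$ and $b$ to within $O(h^\alpha)$.

Let $\hat u$ and $\hat v$ minimize, to within $1/n$ and over a countable dense subset of $\mathcal U$, the sample means of

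$$L_1(u)=A\,D(u^2)(W)-2Du(W),\qquad L_2(v)=A\,D(v^2)(W)-2AY\,Dv(W).$$

Without $D$, the first loss is that of Riesz regression (Chernozhukov et al. (2021)). Let $\widehat\psi$ be the sample mean of $g_{\hat u,\hat v}$.

Let $\Delta_n$ be the largest absolute deviation of the sample mean from the expectation, over all $L_1(u)$, $L_2(v)$ and $g_{u,v}$ with $u,v\in\mathcal U$. Since $\sigma\le h$, these functions are uniformly bounded and depend on the underlying members of $\mathcal F$ in a uniformly Lipschitz way for the supremum norm. The $\varepsilon$-entropy of $\mathcal F$ in that norm is $O(\varepsilon^{-d/\alpha})$, whose square root is integrable at zero. The bracketing maximal inequality therefore gives $E\Delta_n\lesssim n^{-1/2}$ (van der Vaart and Wellner (1996), Theorems 2.7.1 and 2.14.2).

Define $\mathcal E$ at $x$ from the law of $Z$ given $X=x$. Lemma A.1 applies at each $x$. The pointwise bounds in (A.7) and (A.8) then give

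$$|\mathcal Eu|^2+|\Gamma(u,v)|\lesssim\sigma^\rho\qquad\text{for all }u,v\in\mathcal U.$$

Let $P_1(dx)=\pi(x)P(X\in dx)$, and let $\|\cdot\|_2$ be the norm of $L^2(P_1)$. By conditional independence,

$$EL_1(u)+\|a\|_2^2=\int\{(u-a)^2+2(u-a)\mathcal Eu+\Gamma(u,u)\}\,dP_1 .$$

This lies between $\frac12\|u-a\|_2^2-C\sigma^\rho$ and $2\|u-a\|_2^2+C\sigma^\rho$. The same holds for $L_2$, with $b$ in place of $a$. Comparing the minimizers with the approximations of $a$ and $b$, we find

$$\|\hat u-a\|_2^2+\|\hat v-b\|_2^2\lesssim\sigma^\rho+\Delta_n+n^{-1}.$$

Identity (A.5) holds with $dP_1$ in place of $p\,dx$. The Cauchy–Schwarz inequality now yields $|\widehat\psi-\psi|\lesssim\sigma^\rho+\Delta_n+n^{-1}$. Taking expectations and combining the two arms completes the proof. □
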